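\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\setlist[enumerate]{topsep=3pt,itemsep=3pt,label=(\roman*)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\epl}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\defeq}{\coloneqq}
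\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Effective Diffusion from Effective Drift without a Gradient Structure:\\ A Lower Bound, and the Closure of the Range in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Garegnani and Zanoni estimate the effective diffusion of a multiscale Langevin equation from its effective drift. Their argument uses the Einstein relation $\cK=\cM$ between diffusivity and mobility, which holds when the fast periodic drift is a gradient. We study what remains of this relation for an arbitrary smooth centered periodic drift. We prove a lower bound on $\cK$ in terms of $\cM$, valid in every dimension, which is not implied by the fluctuation--response inequality $\cK\succeq\cM\cM^\top$. In the plane we characterize all limits of pairs $(\cM,\cK)$ with nondegenerate diffusivity, by matching bounds and constructions. In higher dimensions the description is partial, but it shows that the fluctuation--response inequality is the only constraint on limits with $\det\cK\ge1$. Finally, we give planar examples in which, when the homogenization limit is taken before the long-time limit, the moving average estimator recovers the drift while the diffusion estimator built from it is wrong by an arbitrarily large factor.
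\end{abstract}

\section{Introduction}

When a single-scale diffusion is fitted to data with a fast component, the classical estimators return microscopic coefficients in place of the effective ones \cite{PS07}. For the drift, this can be corrected by filtering the data over a window of fixed width, with no knowledge of the fast scale \cite{AGPSZ,GZ}. For the diffusion coefficient, the direct estimators of these works need a window that shrinks with the fast scale. Garegnani and Zanoni \cite{GZ} avoid this requirement by reading the effective diffusion off the effective drift.

The problem is posed in \cite{GZ} for a general periodic fast drift, and solved when this drift is a gradient. In this paper we ask how far the method reaches in the general class: which effective diffusions are compatible with a given effective drift?

\subsection{Setup: Multiscale Dynamics with a Periodic Drift}

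Let $\T^d=\R^d/\Z^d$, let $\sigma>0$, and let $b\colon\T^d\to\R^d$ be smooth. The operator $\mathcal L_0=b\cdot\nabla+\sigma\Delta$ has a unique invariant probability measure $\nu$ on $\T^d$, with a smooth positive density. We always assume that $b$ is \emph{centered}, that is, $\int b\dd\nu=0$. Given smooth potentials $V_i$ with Lipschitz gradients and scalars $\alpha_i$, consider
\begin{equation}\label{eq:MS}
\mathrm dX^\epl=-\sum_{i=1}^N\alpha_i\nabla V_i(X^\epl)\dd t+\frac1\epl\, b\Big(\frac{X^\epl}{\epl}\Big)\dd t+\sqrt{2\sigma}\dd W.
\end{equation}
Let $\Phi\colon\T^d\to\R^d$ solve the cell problem $\mathcal L_0\Phi=-b$, and set $u(y)=y+\Phi(y)$ and $F=Du$, so that $F_{ij}=\partial_ju_i$ and $\mathcal L_0u=0$. The \emph{mobility} and the \emph{diffusivity} of $b$ are
\begin{equation}\label{eq:MK}
\cM\defeq\int F\dd\nu,\qquad \cK\defeq\int FF^\top\dd\nu .
\end{equation}
The matrix $\cK$ is positive definite because $F$ has Lebesgue mean $I$. By periodic homogenization \cite{BLP,Par99,PS08}, $X^\epl$ converges in law on bounded time intervals, as $\epl\to0$, to the solution of
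\begin{equation}\label{eq:HOM}
\mathrm dX^0=-\sum_{i=1}^NA_i\nabla V_i(X^0)\dd t+\sqrt{2\Sigma}\dd W,\qquad A_i=\alpha_i\cM,\quad\Sigma=\sigma\cK .
\end{equation}

We call a pair $(M,K)$ of $d\times d$ matrices, with $K$ symmetric positive definite, \emph{attainable} if it is a limit of pairs \eqref{eq:MK} of smooth centered drifts. No bound is imposed on these drifts. The notion does not depend on $\sigma$, since \eqref{eq:MK} depends only on $b/\sigma$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, or the Lebesgue measure of a set. Integrals without a measure are Lebesgue integrals over $\T^d$.

\subsection{Failure of the Einstein Relation}

If $b=-\nabla p$ with $p$ periodic, then $\cM=\cK$. This is the Einstein relation. Homogenization then multiplies drift and diffusion by the same matrix, and this is the basis of \cite[Theorem 2.6]{GZ}. For $d=1$ every centered drift is a gradient, so nothing is lost by the assumption.

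For $d\ge2$ the relation fails. For instance, a nonzero divergence-free drift has $\cM=I$ and $\cK\neq I$. What Jensen's inequality still gives from \eqref{eq:MK} is the \emph{fluctuation--response inequality}
\begin{equation}\label{eq:FRI}
\cK\succeq\cM\cM^\top .
\end{equation}
The question is whether there are other constraints, and if so which.

\subsection{Literature Review}

The bias of the classical estimators was identified in \cite{PS07}, where it is removed by subsampling. Exponential filters were introduced in \cite{AGPSZ}. Moving averages, and the diffusion estimator discussed here, are from \cite{GZ}. These three works assume that the fast drift is a gradient.

For reversible diffusions the Einstein relation also holds in random environments with finite range of dependence \cite{GMP12}; see \cite{BX26} for a quantitative version. Without reversibility there are exact formulas for the correction term \cite{BMW11}, and inequalities for tilted one-dimensional potentials \cite{SA05}. Inequality \eqref{eq:FRI} is due, in much greater generality, to Dechant and Sasa \cite{DS20}; see also \cite{Dec19}. It is the best bound known to us that involves only $\cM$ and $\cK$. Negative mobility is known in several driven models \cite{ERH02,JPS15}. We have not found a description of the attainable pairs of matrices for any $d\ge2$.

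Our question is a G-closure problem in the sense of the theory of composites \cite{Mil02}, and we borrow several ideas. Proposition~\ref{prop:det} adapts the Monge--Amp\`ere argument that Serre \cite{Ser18} used for divergence-free positive tensors, a relative of the Aleksandrov--Bakelman--Pucci estimate. The positivity of the Jacobian of planar harmonic coordinates is due to Alessandrini and Nesi \cite{AN01}, and its failure in three dimensions to Briane, Milton and Nesi \cite{BMN04}. The use of thin connections in three dimensions is in the spirit of \cite{BMN04,CS02}. We also use the enhancement of diffusion by shear flows \cite{MK99}, Nash's decomposition of a positive matrix field \cite{Nas54}, and the diffeomorphisms with prescribed derivative of Goldstein, Grochulska and Haj\l asz \cite{GGH}. The antisymmetric correction that appears in the proof of Theorem~\ref{thm:est} is the area anomaly of Lejay and Lyons \cite{LL05}.

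\subsection{Our Contributions}

\begin{enumerate}
\item We prove a lower bound on $\cK$ in every dimension that does not follow from \eqref{eq:FRI}.
\item For $d=2$ we characterize the attainable pairs. In particular, for $k>0$ the pair $(mI,kI)$ is attainable if and only if
\[
|m|\le\min\Big\{\sqrt k,\ \sqrt{k/2}+\big(1-1/\sqrt2\big)k\Big\}.
\]
\item For $d\ge3$ we show that \eqref{eq:FRI} is the only constraint when $\det K\ge1$, and we find all attainable pairs with equality in \eqref{eq:FRI}. Part of the region $\det K<1$ remains undecided.
\item We show that the diffusion estimator of \cite{GZ} does not extend to general centered drifts in the plane, even up to a constant factor. In this statement $\epl\to0$ is taken before $T\to\infty$.
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:results} states the results and Section~\ref{sec:examples} works out two special cases. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists what is left open.

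\section{The Range of the Effective Coefficients}\label{sec:results}

Given a pair $(M,K)$ with $K$ symmetric positive definite, let $s=(s_1,\dots,s_d)$ be the singular values of $K^{-1/2}M$. Thus $|s|^2=\tr(M^\top K^{-1}M)$, and \eqref{eq:FRI} says that $s_i\le1$ for every $i$.

\subsection{A Lower Bound on the Diffusivity}

Inequality \eqref{eq:FRI} allows $|s|$ to be as large as $\sqrt d$. This value cannot be approached when $\det K<1$.

\begin{theorem}\label{thm:bound}
For every $d\ge1$, every attainable pair satisfies $\max_is_i\le1$ and
\begin{equation}\label{eq:bound}
\sqrt{\tr(M^\top K^{-1}M)}\le\sqrt{d-1}+\big(\sqrt d-\sqrt{d-1}\big)(\det K)^{1/(2d)} .
\end{equation}
\end{theorem}

The left-hand side decreases with $K$ and the right-hand side increases, so \eqref{eq:bound} bounds $K$ from below. For $d=1$ it reads $|M|\le K$, which is one half of the Einstein relation.

\subsection{The Planar Case}

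\begin{theorem}\label{thm:plane}
Let $d=2$ and let $K$ be symmetric positive definite. The pair $(M,K)$ is attainable if and only if at least one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $s_1^2+s_2^2\le1$;
\item $\det M>0$, and there are $x_1,x_2,\theta_0,\theta_1,\theta_2\in[0,1]$ with $\theta_0+\theta_1+\theta_2=1$ such that
\begin{equation}\label{eq:param}
s_i\le\sqrt{\theta_0x_i}+\sqrt{\theta_i(1-x_i)},\qquad i=1,2,
\end{equation}
and $\theta_0^2x_1x_2\le\det K$.
\end{enumerate}
\end{theorem}

The parameters describe the optimal microstructure. In the coordinates $u$, and up to a linear map, it is a grid of two families of streets that cross in rectangles of sides $x_1$ and $x_2$. The particle spends a fraction $\theta_0$ of its time in the crossings, where it moves in both directions. It spends a fraction $\theta_i$ in the streets of direction $i$, where it moves in that direction only.

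\subsection{Higher Dimensions}

\begin{theorem}\label{thm:high}
Let $d\ge3$, let $K$ be symmetric positive definite, and assume $K\succeq MM^\top$. If
\[
\tr(M^\top K^{-1}M)\le d-1\qquad\text{or}\qquad|\det M|\le\det K,
\]
then $(M,K)$ is attainable. In particular, a pair with $\det K\ge1$ is attainable if and only if $K\succeq MM^\top$.
\end{theorem}

Hence the term $\sqrt{d-1}$ in \eqref{eq:bound} is the best possible as $\det K\to0$, and \eqref{eq:bound} is also sharp at $\det K=1$. There is no upper bound on the diffusivity: for $d\ge2$ and any $M$, the pair $(M,K)$ is attainable for all sufficiently large $K$.

\subsection{Estimating the Diffusion Coefficient}

Let $d=2$, $N=1$, $V_1(x)=|x|^2/2$, $\alpha_1=\alpha>0$ and $X^\epl(0)=0$, and write $A=\alpha\cM$. Fix $\delta>0$ and let $Z^\epl(t)=\delta^{-1}\int_{t-\delta}^tX^\epl(r)\dd r$. The estimators of \cite[Section 2.4]{GZ} are
\begin{align*}
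\widehat A_{\mathrm{MLE}}&=-\Big(\int_0^T\mathrm dX^\epl\,(X^\epl)^\top\Big)\Big(\int_0^TX^\epl(X^\epl)^\top\dd t\Big)^{-1},\\
\widehat A_{\mathrm{ma}}&=-\Big(\int_\delta^T\mathrm dX^\epl\,(Z^\epl)^\top\Big)\Big(\int_\delta^TX^\epl(Z^\epl)^\top\dd t\Big)^{-1},\qquad
\widetilde\Sigma=\sigma\argmin_{K=K^\top\succeq0}\big|K\widehat A_{\mathrm{MLE}}-\widehat A_{\mathrm{ma}}\big| ,
\end{align*}
where $\sigma$ is obtained from the quadratic variation. We have transposed the formulas of \cite{GZ}, omitted the initial window $[0,\delta]$, and closed the cone so that the minimum exists. For a statistic $\widehat H$ and a deterministic matrix $H$, we write $\widehat H\rightsquigarrow H$ if
\[
\lim_{T\to\infty}\limsup_{\epl\to0}\mathbb P\big(|\widehat H-H|>r\big)=0\quad\text{for every }r>0 .
\]

\begin{theorem}\label{thm:est}
In this setting, let $k>0$, let $\widetilde k$ lie strictly between $k$ and $1$, and let $\eta>0$. There is a smooth centered drift $b$, independent of $\epl$ and $T$, such that \eqref{eq:HOM} is ergodic, $\widehat A_{\mathrm{ma}}\rightsquigarrow A$ and $\widetilde\Sigma\rightsquigarrow\widetilde\Sigma_\infty$, where
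\[
|\Sigma-\sigma kI|<\eta\qquad\text{and}\qquad|\widetilde\Sigma_\infty-\sigma\widetilde kI|<\eta .
\]
\end{theorem}

The ratio $\widetilde k/k$ can be any positive number other than $1$. For $\widetilde k$ near $1$, the estimator returns almost the microscopic coefficient $\sigma$ that it was designed to correct.

\begin{remark}\label{rem:order}
In \cite{GZ} the limit $T\to\infty$ is taken first. For a non-gradient drift, that order requires control of the invariant measure of \eqref{eq:MS} uniformly in $\epl$, and we make no claim about it. Our proof gives $\widetilde\Sigma\rightsquigarrow\Sigma$ for every gradient drift, so the order of limits alone does not cause the failure.
\end{remark}

\begin{remark}\label{rem:repair}
Theorem~\ref{thm:est} does not say that $\Sigma$ cannot be estimated. Its proof shows that, in the same examples, the symmetric part of $\widehat A_{\mathrm{ma}}\,T^{-1}\int_0^TX^\epl(X^\epl)^\top\dd t$ converges to $\Sigma$.
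\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Isotropic Coefficients in the Plane}

\begin{corollary}
For $d=2$, $m\in\R$ and $k>0$, the pair $(mI,kI)$ is attainable if and only if
\[
|m|\le\min\Big\{\sqrt k,\ \sqrt{k/2}+\big(1-1/\sqrt2\big)k\Big\}.
\]
\end{corollary}

\begin{proof}
Here $s_1=s_2=|m|/\sqrt k$, so necessity is Theorem~\ref{thm:bound}. For sufficiency, use Theorem~\ref{thm:plane}(a) if $m=0$. Otherwise use (b) with $x_1=x_2=\theta_0=\min\{1,\sqrt k\}$ and $\theta_1=\theta_2=(1-\theta_0)/2$.
\end{proof}

Suppose that homogenization halves the drift, so $m=1/2$. The Einstein relation would give $k=1/2$, and \eqref{eq:FRI} gives $k\ge1/4$. The exact range is $k\ge0.326\ldots$. As $m\to0$ the smallest attainable $k$ is asymptotic to $2m^2$, twice the value allowed by \eqref{eq:FRI}.

\subsection{Equality in the Fluctuation--Response Inequality}

\begin{corollary}
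Let $M$ be invertible. For $d=2$, the pair $(M,MM^\top)$ is attainable if and only if $\det M\ge1$. For $d\ge3$, it is attainable if and only if $|\det M|\ge1$.
\end{corollary}

\begin{proof}
All $s_i$ equal $1$, so \eqref{eq:bound} forces $|\det M|\ge1$. In the plane, Theorem~\ref{thm:plane} also forces $\det M>0$. For the converse use Theorem~\ref{thm:plane}(b) with $\theta_0=x_1=x_2=1$, or Theorem~\ref{thm:high}.
\end{proof}

This has a pathwise meaning. If all $\alpha_i$ vanish and $X^\epl(0)=0$, It\^o's formula for $\epl u(X^\epl/\epl)$ gives
\[
\lim_{\epl\to0}\E\big|X^\epl(t)-\sqrt{2\sigma}MW(t)\big|^2=2\sigma t\int|F-M|^2\dd\nu .
\]
The integral can be made arbitrarily small exactly when $(M,MM^\top)$ is attainable. So for $d\ge2$ a periodic drift can make the particle follow twice its driving noise, or minus its driving noise, to any accuracy. It cannot make the particle follow half of it. A mirror image of the noise is possible for $d\ge3$ and impossible for $d=2$.

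\section{Proofs of the Bounds and of Attainability}\label{sec:proofs}

By the singular value decomposition, every pair with $K$ positive definite can be written as
\begin{equation}\label{eq:svd}
M=B\Lambda R,\qquad K=BB^\top,\qquad\Lambda=\diag(s_1,\dots,s_d),\qquad R\text{ orthogonal}.
\end{equation}
We write $e_1,\dots,e_d$ for the standard basis and $R_1=\diag(-1,1,\dots,1)$. Besides textbook facts, we use three published results.
\begin{enumerate}[label=(R\arabic*)]
\item \cite{Li90}, see also \cite{CL04}. Let $f$ be smooth and positive on $\T^d$, and let $H$ be symmetric positive definite with $\det H=\int f$. Then there is a smooth $\psi$ on $\T^d$ with $H+D^2\psi\succ0$ and $\det(H+D^2\psi)=f$.
\item \cite{Kob58}. For $h_1,\dots,h_d\ge0$, one has $(\sum_ih_i)^2\le(d-1)\sum_ih_i^2+d(\prod_ih_i)^{2/d}$.
\item \cite[Theorem 1.2]{GGH}. Let $H$ be a measurable matrix field on $(0,1)^d$ with $\det H>0$ and $\int\det H\le1$, and let $\eta>0$. Then there is a $C^1$ diffeomorphism $\Psi$ of $(0,1)^d$, equal to the identity near the boundary, with $D\Psi=H$ outside a set of measure less than $\eta$.
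\end{enumerate}

\subsection{Properties of the Corrector}

In the next two statements $b$ is any smooth centered drift.

\begin{proposition}\label{prop:det}
It holds that $\int|\det F|^{1/d}\dd\nu\le(\det\cK)^{1/d}$.
\end{proposition}

\begin{proof}
Regard $u$ as a map from $\T^d$ to itself. Let $\eta>0$, and let $\chi\colon\T^d\to[0,1]$ be smooth with compact support in $\{\det F\ne0\}$. Define
\[
f(z)=\eta+\sum_{y\,:\,u(y)=z,\ \chi(y)>0}\frac{\chi(y)}{|\det F(y)|}.
\]
Split $\chi$ into finitely many smooth pieces supported in open sets on which $u$ is a diffeomorphism. This shows that $f$ is smooth and that $\bar f\defeq\int f=\eta+\int\chi\le1+\eta$. Moreover $f(u)(\det F)^2\ge\chi|\det F|$ everywhere.

Apply (R1) with $H=(\bar f\det\cK)^{1/d}\cK^{-1}$. Since $\mathcal L_0u=0$, we have $\mathcal L_0(\psi\circ u)=\sigma\tr(F^\top D^2\psi(u)F)$, and this has zero mean under $\nu$. By the arithmetic--geometric mean inequality for positive semidefinite matrices,
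\[
d(\bar f\det\cK)^{1/d}=\tr(H\cK)=\int\tr\big(F^\top(H+D^2\psi(u))F\big)\dd\nu\ge d\int(\chi|\det F|)^{1/d}\dd\nu .
\]
Let $\eta\to0$ and let $\chi$ increase to the indicator of $\{\det F\neq0\}$.
\end{proof}

The next lemma is the smooth, non-symmetric version of a result of \cite{AN01}. We include the short proof.

\begin{lemma}\label{lem:sign}
If $d=2$, then $\det F>0$ everywhere.
\end{lemma}

\begin{proof}
Fix $\xi\in\R^2\setminus\{0\}$, and put $w=\xi\cdot u$ and $g=\partial_1w-\mathrm i\,\partial_2w$. The function $g$ is periodic with nonzero mean, and $|\bar\partial g|=|\Delta w|/2\le\|b\|_\infty|g|/(2\sigma)$. By the similarity principle \cite{Vek62}, $g$ is locally the product of a holomorphic function and a continuous function without zeros. Its zeros are therefore isolated and have positive index. The indices of a map from $\T^2$ to $\mathbb C$ add up to zero, so there are no zeros. Thus $F^\top\xi\ne0$ for all $\xi\ne0$, and $\det F$ has constant sign. The sign is positive since $\int\det F=1$.
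\end{proof}

To use these constraints in the plane we solve a moment problem.

\begin{lemma}\label{lem:moment}
Let $s_1,s_2\ge0$ with $|s|>1$, and let $G$ be a random $2\times2$ matrix such that
\begin{equation}\label{eq:constraints}
\E\,G_{ii}\ge s_i,\qquad\E\,|G^\top e_i|^2\le1,\qquad i=1,2.
\end{equation}
Then $\det G>0$ with positive probability. Moreover, there are $x_i,\theta_j\in[0,1]$ with $\theta_0+\theta_1+\theta_2=1$ that satisfy \eqref{eq:param} and $\theta_0^2x_1x_2\le(\E|\det G|^{1/2})^4$.
\end{lemma}

\begin{proof}
Every $2\times2$ matrix satisfies $(\tr H)^2\le|H|^2+2\det H$. If $\det G\le0$ almost surely, the choice $H=\Lambda G$ gives $|s|^2\le\E\tr H\le\E|H|\le|s|$, a contradiction.

\emph{Step 1: multipliers.} By \eqref{eq:constraints} we have $s_i\le1$, so both $s_i$ are positive. The parameters range over a compact set, so we may replace $s$ by $(1-\eta)s$ and assume $s_i<1$. Minimize $\E|\det G|^{1/2}$ over all laws satisfying \eqref{eq:constraints}. A minimizer exists, because these laws are tight and functions of linear growth are uniformly integrable with respect to them. A deterministic diagonal matrix satisfies \eqref{eq:constraints} strictly. By the Kuhn--Tucker theorem there are $c_i,\lambda_i\ge0$ such that the optimal law is concentrated on the global minimizers of
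\[
L(G)=|\det G|^{1/2}+\sum_{i=1}^2\big(c_i|G^\top e_i|^2-2\lambda_iG_{ii}\big).
\]
By the first assertion, some minimizer is invertible. Hence $\lambda_i>0$, since otherwise setting its $i$-th row to zero would lower $L$. Then $c_i>0$, since otherwise $L(te_ie_i^\top)\to-\infty$ as $t\to\infty$. In the variable $H=\diag(\sqrt{c_1},\sqrt{c_2})\,G$ we obtain
\[
L=\gamma|\det H|^{1/2}+|H|^2-2\tr(\Xi H),\qquad\Xi=\diag(\xi_1,\xi_2),\qquad\gamma,\xi_1,\xi_2>0 .
\]

\emph{Step 2: the minimizers.} Let $H$ be a minimizer. Comparison with $tH$ for $t\ge0$ gives $\min L=-|H|^2$, so all minimizers have the same norm $r>0$. Comparison with $OH$ and $HO$ for orthogonal $O$ shows that $H\Xi$ and $\Xi H$ are symmetric positive semidefinite. If $\xi_1\ne\xi_2$, it follows that $H$ is diagonal with nonnegative entries.

Diagonal minimizers have the form $r\diag(\cos\omega,\sin\omega)$ with $\omega\in[0,\pi/2]$. On this arc the inequality $L\ge-r^2$ reads
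\[
\ell(\omega)\defeq2(\xi_1\cos\omega+\xi_2\sin\omega-r)\le\gamma\sqrt{\cos\omega\sin\omega},
\]
with equality at the minimizers. The trigonometric polynomial $q=\ell^2-\gamma^2\cos\omega\sin\omega$ has degree at most two and is positive on $(\pi/2,\pi)$. It thus has at most four zeros on the circle, counted with multiplicity. Near a minimizer $\omega_0\in(0,\pi/2)$ we have $\ell>0$, hence $q\le0$. So $\omega_0$ is a zero of even order and $q$ takes negative values, which forces two further zeros of odd order. Therefore there is at most one invertible diagonal minimizer.

If $\xi_1=\xi_2$, the minimizers are symmetric positive semidefinite and their set is invariant under orthogonal conjugation. By the uniqueness just proved, the only invertible one is a multiple of $I$. The singular ones are $r\,ee^\top$ with $|e|=1$. Replace each of them by the random matrix equal to $r\,e_ie_i^\top$ with probability $(e\cdot e_i)^2$. This changes neither the cost nor the moments in \eqref{eq:constraints}.

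\emph{Step 3: conclusion.} In both cases, some optimal law of $G$ gives weights $\theta_0,\theta_1,\theta_2$ to matrices $\diag(g_1,g_2)$, $\diag(h_1,0)$, $\diag(0,h_2)$ with nonnegative entries. Put $x_i=\theta_0g_i^2$. By \eqref{eq:constraints}, $\theta_ih_i^2\le1-x_i$ and $s_i\le\theta_0g_i+\theta_ih_i$, which gives \eqref{eq:param}. The fourth power of the optimal cost $\theta_0\sqrt{g_1g_2}$ is $\theta_0^2x_1x_2$.
\end{proof}

\subsection{Preliminary Constructions}

Let $d\ge2$. We first enlarge the class of coefficients without enlarging the closure of the set of effective pairs, and then build examples in the larger class.

Let $a$ be a bounded measurable matrix field on $\T^d$ whose symmetric part is uniformly positive definite. Its \emph{harmonic coordinates} are the map $u$, unique up to a constant, with $u-y\in H^1(\T^d;\R^d)$ and $\dv(a\nabla u_i)=0$ for all $i$. Testing this equation with $u-y$ gives
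\begin{equation}\label{eq:flux}
\int Du\,a\,Du^\top=\int a\,Du^\top .
\end{equation}
Write $S$ for the antisymmetric part of $a$. We call $(\rho,a)$ a \emph{medium} if $\rho$ is a probability density on $\T^d$ and $\rho I\preceq a-S$. Its effective coefficients are
\begin{equation}\label{eq:triple}
\cM=\int\rho\,Du,\qquad\cK=\int Du\,(a-S)\,Du^\top,\qquad\Gamma=\int\big(S-Du\,S\,Du^\top\big).
\end{equation}
A medium is \emph{physical} if it is smooth and $a=\rho I+S$. In that case
\begin{equation}\label{eq:physical}
\sigma\rho^{-1}\dv(a\nabla\,\cdot\,)=b\cdot\nabla+\sigma\Delta,\qquad b_j=\sigma\rho^{-1}\sum_i\partial_ia_{ij}.
\end{equation}
This drift has invariant density $\rho$ and is centered, and \eqref{eq:triple} agrees with \eqref{eq:MK}.

Let $\cG$ be the set of pairs $(M,K)$ such that $(M,K,0)$ is a limit of triples \eqref{eq:triple} of physical media. It is closed, and its elements with $K\succ0$ are attainable. We keep track of $\Gamma$ only for Theorem~\ref{thm:est}.

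\begin{lemma}\label{lem:stir}
If $(\rho,a)$ is a medium with $a$ symmetric, then $(\cM,\cK)\in\cG$.
\end{lemma}

\begin{proof}
Harmonic coordinates converge in $H^1$ when the coefficients converge almost everywhere with uniform ellipticity bounds. So we may mollify $\rho$ and $a$, and then replace them by $(\rho+\eta)/(1+\eta)$ and $a+2\eta I$. Thus we assume that they are smooth, $\rho>0$ and $a-\rho I\succ0$.

Near each point, $a-\rho I$ has positive coordinates in some fixed basis of the symmetric matrices made of matrices $vv^\top$. A partition of unity by squares gives, as in \cite{Nas54},
\[
a=\rho I+\sum_{l=1}^Lc_l^2\,v_lv_l^\top ,
\]
where the $v_l$ are constant unit vectors and each $c_l$ is smooth and supported in a small ball. By induction on $L$, it suffices to prove the following claim. \emph{If $(\rho,a_0)$ is a smooth medium, not necessarily symmetric, and $c,v$ are as above, then the triple of $(\rho,a_0+c^2vv^\top)$ is a limit of triples of smooth media $(\rho,a_n)$ with $a_n-a_0$ antisymmetric.}

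Choose a unit vector $\xi\perp v$, put $\beta=\xi^\top a_0\xi$ and $h=c\sqrt{2\beta}$, and define
\[
a_n=a_0+h\cos(n\xi\cdot y)\,(v\xi^\top-\xi v^\top).
\]
This is well defined on $\T^d$ because $h$ is supported in a small ball. Let $w$ be one of the harmonic coordinates of $a_0+c^2vv^\top$, which is smooth. Put $g=h\,(v\cdot\nabla w)/\beta$ and $w_n=w+n^{-1}g\sin(n\xi\cdot y)$. Since $hg/2=c^2\,v\cdot\nabla w$, we have uniformly
\[
a_n\nabla w_n=(a_0+c^2vv^\top)\nabla w+\cos(n\xi\cdot y)f_1+\cos(2n\xi\cdot y)f_2+O(1/n),
\]
where $f_1=g\,a_0\xi+h(\xi\cdot\nabla w)v-h(v\cdot\nabla w)\xi$ and $f_2=hg\,v/2$. Both $f_1$ and $f_2$ are orthogonal to $\xi$. The divergence of the two oscillating terms therefore tends to zero weakly in $L^2$, and $\dv(a_n\nabla w_n)\to0$ in $H^{-1}$.

The symmetric part of $a_n$ does not depend on $n$. By coercivity, the gradient of the corresponding harmonic coordinate of $a_n$ differs from $\nabla w_n$ by $o(1)$ in $L^2$. So this gradient converges weakly to $\nabla w$, and its flux converges weakly to $(a_0+c^2vv^\top)\nabla w$. Also $\int(a_n-a_0)\to0$. By \eqref{eq:flux}, all three matrices in \eqref{eq:triple} converge as claimed.
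\end{proof}

It is easier to specify a medium after a change of variables. A \emph{design} is a triple $(C,\mu,G)$ of bounded measurable fields on $\T^d$ such that $C$ is symmetric and uniformly positive definite, $\mu$ is a probability density, $G$ takes finitely many matrix values, and
\[
\det G>0,\qquad\mu\,GG^\top\preceq C .
\]
With $w$ the harmonic coordinates of $C$, the \emph{data} of the design are
\[
M_0=\int\mu\,Dw\,G,\qquad K_0=\int Dw\,C\,Dw^\top,\qquad v_0=\int_{\{\mu>0\}}\frac1{\det G}.
\]
The number $v_0$ will be the volume that the particle occupies in the physical cell. We call a triple $(M_0,K_0,v_0)$ \emph{feasible} if there are designs whose data satisfy $(M_0^n,K_0^n)\to(M_0,K_0)$ and $\limsup_n v_0^n\le v_0$. Feasible triples form a closed set. When checking feasibility it is enough that $\int\mu^n\to1$, since we can divide $\mu^n$ and $C^n$ by this integral.

\begin{lemma}\label{lem:pack}
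Let $(M_0,K_0,v_0)$ be feasible. If $B$ is invertible, $R$ is orthogonal and $\det(BR)\ge v_0$, then $(BM_0R,BK_0B^\top)\in\cG$.
\end{lemma}

\begin{proof}
Since $\cG$ is closed, we may assume that $B$ has rational entries, that $\det(BR)>v_0$, and that the triple consists of the data of a design. Let $L$ be a positive multiple of $B^{-1}$ with integer entries. The map $z\mapsto Lz$ preserves Lebesgue measure on $\T^d$. The design
\[
\big(BC(Lz)B^\top,\ \mu(Lz),\ BG(Lz)R\big)
\]
has harmonic coordinates $L^{-1}w(Lz)$ and data $(BM_0R,\,BK_0B^\top,\,v_0/\det(BR))$. So it suffices to treat $B=R=I$ and $v_0<1$.

Apply (R3) to the field equal to $G^{-1}$ on $\{\mu>0\}$ and to a small positive multiple of $I$ elsewhere. We obtain a $C^1$ diffeomorphism $\Psi$ of $\R^d$, with $\Psi(z)-z$ periodic, and a set $E\subset\{\mu>0\}$ such that $D\Psi=G^{-1}$ on $E$ and $|\{\mu>0\}\setminus E|<\eta$. Define
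\[
a\circ\Psi=\frac{D\Psi\,C\,D\Psi^\top}{\det D\Psi},\qquad\rho\circ\Psi=\frac{\mu\,\mathbf 1_E}{\det D\Psi}.
\]
The field $a$ is symmetric, bounded and uniformly positive definite, and $\mu GG^\top\preceq C$ gives $\rho I\preceq a$. By a change of variables, the harmonic coordinates of $a$ are $u=w\circ\Psi^{-1}$, and
\[
\int\rho=\int_E\mu,\qquad\int\rho\,Du=\int_E\mu\,Dw\,G,\qquad\int Du\,a\,Du^\top=K_0 .
\]
Divide $\rho$ and $a$ by $\int\rho$, apply Lemma~\ref{lem:stir}, and let $\eta\to0$.
\end{proof}

Call a matrix field $C$ \emph{straight} if it is diagonal and $C_{jj}$ does not depend on $z_j$, for every $j$. A design with straight $C$ has $w(z)=z$. The next lemma says that singular values of the field $G$, that is, matrices of rank $d-1$, can be used at no cost in volume.

\begin{lemma}\label{lem:layers}
Let $G_0,\dots,G_d$ be constant diagonal matrices with $\det G_0>0$. For $i\ge1$, assume that the $i$-th diagonal entry of $G_i$ is zero and the others are not. Let $C_0\succeq0$ be constant and diagonal, and let $\mu_0,\dots,\mu_d\ge0$ be bounded functions with $\sum_i\int\mu_i=1$. If $\bar C=C_0+\sum_{i=0}^d\mu_iG_i^2$ is straight, then
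\[
(M_0,K_0,v_0)=\Big(\sum_{i=0}^dG_i\int\mu_i,\ \int\bar C,\ \frac{|\{\mu_0>0\}|}{\det G_0}\Big)
\]
is feasible. If the $\mu_i$ are constant, the approximating designs can be chosen with straight $C$.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. Let $\kappa$ be the $1$-periodic function equal to $\eta^{-4}$ on $[0,\eta^4)$ and to $0$ on $[\eta^4,1)$. For $n\in\mathbb N$ put
\[
C_n(z)=\eta I+C_0+\mu_0(z)G_0^2+\sum_{i=1}^d\kappa(nz_i)\,\mu_i(z)G_i^2,\qquad E_i=\{z:\kappa(nz_i)>0\}.
\]
Let $G_i^\eta$ be $G_i$ with its zero diagonal entry replaced by $\pm\eta^3$, the sign being chosen so that $\det G_i^\eta>0$. Set $(\mu,G)=(\mu_0,G_0)$ at points that lie in no $E_i$. Set $(\mu,G)=(\eta^{-4}\mu_i,G_i^\eta)$ at points that lie in $E_i$ and in no other $E_j$, and $(\mu,G)=(0,I)$ elsewhere. Then $\mu GG^\top\preceq C_n$ as soon as $\eta\max_i\|\mu_i\|_\infty\le1$. As $n\to\infty$,
\[
\int\mu\to1+O(\eta),\qquad\int\mu G\to M_0+O(\eta),\qquad\int C_n\to K_0+\eta I .
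\]
Since $|E_i|=\eta^4$ and $\det G_i^\eta$ has order $\eta^3$, the volume of this design is at most $v_0+O(\eta)$.

It remains to show that the harmonic coordinates of $C_n$ satisfy $Dw_n\to I$ in $L^2$ for fixed $\eta$. By coercivity it suffices that $\dv(C_ne_j)\to0$ in $H^{-1}$. As $\bar C$ is straight,
\[
\dv(C_ne_j)=\sum_{i\ge1,\ i\ne j}\partial_j\big[(\kappa(nz_i)-1)f_{ij}\big],\qquad f_{ij}=\mu_i\,(G_i)_{jj}^2 .
\]
If $f_{ij}$ is smooth, the summand equals $(\kappa(nz_i)-1)\partial_jf_{ij}$. It tends to zero weakly in $L^2$, hence strongly in $H^{-1}$. The general case follows by approximating $f_{ij}$ in $L^2$. Finally, $C_n$ is straight when the $\mu_i$ are constant.
\end{proof}

The last construction reverses orientation. The idea is to run the first coordinate backwards inside each cell, and to reconnect the cells by wires along which that coordinate is constant. The wires can avoid one another only if $d\ge3$.

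\begin{lemma}\label{lem:mirror}
Let $d\ge3$, and let $(C,\mu,G)$ be a design with straight $C$ and data $(M_0,K_0,v_0)$. Then $(R_1M_0,K_0,v_0)$ is feasible.
\end{lemma}

\begin{proof}
Here $M_0=\int\mu G$, and $K_0=\int C$ is diagonal. Fix $\eta\in(0,1/16)$, and put $I_\eta=[4\eta,1-4\eta]$, $\lambda=1/(1-8\eta)$ and $Y=I_\eta^d$. Write $z=(z_1,z')$. Constants in $O(\cdot)$ depend only on $d$ and on the given design.

\emph{Step 1: a trial potential.} We work on the cylinder $\R\times\T^{d-1}$. Let $\Omega$ be the compact set of points such that $z_1\in[\eta,1-\eta]$ and at most one coordinate of $z'$ lies outside $I_\eta$. It contains the two plates
\[
\Pi_-=[2\eta,3\eta]\times I_\eta^{d-1},\qquad\Pi_+=[1-3\eta,1-2\eta]\times I_\eta^{d-1}.
\]
Let $\zeta_0,\zeta_1,\zeta_2\in\T^{d-1}$ have first two coordinates $(4\eta,4\eta)$, $(\eta,2\eta)$ and $(2\eta,\eta)$ respectively, and all other coordinates equal to $4\eta$. Let $\gamma$ be the polygonal line through
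\[
(1-2\eta,\zeta_0),\quad(1-2\eta,\zeta_1),\quad(2\eta-1,\zeta_2),\quad(2\eta-1,\zeta_0).
\]
The set $\Pi=\Pi_+\cup\gamma\cup(\Pi_--e_1)$ is compact and connected. The projection of $\gamma$ to $\T^{d-1}$ runs once around a triangle, and every point of it except $\zeta_0$ has two coordinates outside $I_\eta$. Hence the translates $\Pi+me_1$, $m\in\Z$, are pairwise disjoint, and $\Pi$ meets $\Omega+\Z e_1$ only in its two plates. We can thus choose a bounded connected open set $U\supset\Pi$ such that the translates of $\overline U$ are pairwise disjoint, and $\overline U$ meets $\Omega+\Z e_1$ only where $z_1\in(1-4\eta,1-\eta)\cup(\eta-1,4\eta-1)$.

Let $\psi$ equal $0$ on $[\eta,4\eta]$, have slope $-\lambda$ on $I_\eta$, and equal $-1$ on $[1-4\eta,1-\eta]$. For $m\in\Z$ prescribe
\[
\phi=m+\psi(z_1-m)\ \text{ on }\Omega+me_1,\qquad\phi=m-1\ \text{ on }\overline U+me_1 .
\]
Near any point where both rules apply, they give the same constant. So $\phi-z_1$ is a Lipschitz function on a compact subset of $\T^d$, and we extend it to a Lipschitz function on $\T^d$. Put $\widetilde w=(\phi,z_2,\dots,z_d)$.

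\emph{Step 2: trial fluxes.} For $k\ge2$, let $J_k=C_{kk}e_k$ on the set where $z_j\in I_\eta$ for all $j\ne k$, and $J_k=0$ elsewhere on $\T^d$. This field is divergence-free because $C$ is straight.

Let $\chi$ be a Lipschitz function equal to $1$ on $[3\eta,1-3\eta]$ and to $0$ outside $[2\eta,1-2\eta]$. On the cylinder put
\[
j_0=-\lambda\,\chi(z_1)\,C_{11}(z')\,\mathbf 1_{I_\eta^{d-1}}(z')\,e_1 .
\]
Then $\dv j_0=f_++f_-$, where $f_\pm$ are bounded, supported in $\Pi_\pm$, and have opposite integrals. The function $f_++f_-(\cdot+e_1)$ has zero integral and compact support in the connected open set $U$. It is therefore the divergence of a bounded field $j_1$ with compact support in $U$. (Split it into pieces of zero mean supported in balls, and apply Bogovski\u{\i}'s formula \cite[Section III.3]{Gal11} to each.) The periodization $J_1=\sum_m(j_0-j_1)(\cdot-me_1)$ is bounded and divergence-free on $\T^d$. Almost everywhere, and for $k=1,\dots,d$,
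\begin{equation}\label{eq:trial}
D\widetilde w=\diag(-\lambda,1,\dots,1)\ \text{ and }\ J_k=C\nabla\widetilde w_k\ \text{ on }Y,\qquad J_k\cdot\nabla\phi=0\ \text{ off }Y .
\end{equation}
To see the last identity, note that for $k\ge2$ the field $J_k$ is supported in $\Omega$, where $\nabla\phi$ is parallel to $e_1$. Moreover $\nabla\phi=0$ on $U$, and on the part of the support of $j_0$ outside $Y$.

\emph{Step 3: transverse compression.} Let $L=\diag(1,n,\dots,n)$ with $n\in\mathbb N$. Replace $C$, $\mu$, $G$, $\mathbf 1_Y$, $\phi$ and $J_2,\dots,J_d$ by their compositions with $L$, and replace $J_1$ by $L^{-1}J_1(Lz)$. Keep $\widetilde w_l=z_l$ for $l\ge2$. The data of the design, the measure of $Y$ and the identities \eqref{eq:trial} are unchanged, and the $J_k$ remain divergence-free. The products $J_1\cdot\nabla\widetilde w_l$ with $l\ge2$ are divided by $n$. Those with $k,l\ge2$ are bounded by $\|C\|_\infty$, and $|Y^c|=O(\eta)$. So for $n$ large enough,
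\begin{equation}\label{eq:small}
\sum_{k,l}\int_{Y^c}|J_k\cdot\nabla\widetilde w_l|=O(\eta).
\end{equation}

\emph{Step 4: the new design.} For $\tau>0$ let $P=\tau I+\sum_l\nabla\widetilde w_l\nabla\widetilde w_l^\top$ and $Q=\tau I+\sum_kJ_kJ_k^\top$. Define $C'=C$ on $Y$ and
\[
C'=P^{-1/2}\big(P^{1/2}QP^{1/2}\big)^{1/2}P^{-1/2}\quad\text{on }Y^c .
\]
This field is bounded and uniformly positive definite. On $Y^c$,
\[
\tr(C'P)=\tr(C'^{-1}Q)=\tr\big[(P^{1/2}QP^{1/2})^{1/2}\big]\le\sqrt{d\tr(PQ)},
\]
and $\tr(PQ)\to\sum_{k,l}(J_k\cdot\nabla\widetilde w_l)^2$ uniformly as $\tau\to0$. By \eqref{eq:small}, for $\tau$ small enough,
\begin{equation}\label{eq:energy}
\sum_k\int_{Y^c}\big(\nabla\widetilde w_k^\top C'\nabla\widetilde w_k+J_k^\top C'^{-1}J_k\big)=O(\eta).
\end{equation}
Let $w$ be the harmonic coordinates of $C'$, and let $r_k=w_k-\widetilde w_k$, which is periodic. Both $C'\nabla w_k$ and $J_k$ are divergence-free, so by \eqref{eq:trial}
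\[
\int\nabla r_k^\top C'\nabla r_k=\int_{Y^c}\nabla r_k\cdot\big(J_k-C'\nabla\widetilde w_k\big).
\]
The Cauchy--Schwarz inequality and \eqref{eq:energy} show that the left-hand side is $O(\eta)$. With \eqref{eq:trial} and \eqref{eq:energy}, this gives
\[
\int_Y\mu\,Dw\,G=R_1M_0+O(\sqrt\eta),\qquad\int Dw\,C'Dw^\top=R_1K_0R_1+O(\sqrt\eta).
\]
Now $R_1K_0R_1=K_0$ and $\int_Y\mu=1-O(\eta)$. Letting $\eta\to0$, the designs $(C',\mu\mathbf 1_Y,G)$ prove the lemma.
\end{proof}

\subsection{Proof of the Main Results}

For a smooth centered drift, decompose $(\cM,\cK)$ as in \eqref{eq:svd}, and regard $G=B^{-1}FR^\top$ as a random matrix under $\nu$. By \eqref{eq:MK} and Proposition~\ref{prop:det},
\begin{equation}\label{eq:G}
\E\,G=\Lambda,\qquad\E\,GG^\top=I,\qquad\E|\det G|^{1/d}\le(\det\cK)^{1/(2d)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Both inequalities pass to limits, so we may consider the pair of a drift, with $s\ne0$. The first one is \eqref{eq:FRI}. Put $c=\sqrt d-\sqrt{d-1}$, so that $c^2+2c\sqrt{d-1}=1$. For a matrix $H$ let $g=\sqrt d\,|\det H|^{1/d}$, and note that $g\le|H|$. Applying (R2) to the singular values of $H$, we get
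\[
(\tr H)^2\le(d-1)|H|^2+g^2\le\big(\sqrt{d-1}\,|H|+cg\big)^2 .
\]
Take $H=\Lambda G$. By \eqref{eq:G} we have $\E\tr H=|s|^2$ and $\E|H|\le|s|$. Since $\sqrt d\,(\prod_is_i)^{1/d}\le|s|$, we also have $\E g\le|s|(\det\cK)^{1/(2d)}$. Taking square roots, then expectations, and dividing by $|s|$ gives \eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
We use \eqref{eq:svd}, where $s_i\le1$, and show that $(M,K)\in\cG$.

\emph{Case 1: $|s|^2\le d-1$.} This case is valid for all $d\ge2$. Since $\cG$ is closed, we may assume that all $s_i$ are positive. If $\det(BR)<0$, replace $(\Lambda,R)$ by $(\Lambda R_1,R_1R)$, so that $\det(BR)>0$. Choose $q_i\in[s_i^2,1]$ with $\sum_iq_i=d-1$, and let $Q=\diag(q_i)$. Apply Lemma~\ref{lem:layers} with $\mu_0=0$, $G_0=I$, $C_0=I-\Lambda^2Q^{-1}$ and
\[
\mu_i=1-q_i,\qquad G_i=\Lambda Q^{-1}(I-e_ie_i^\top),\qquad i=1,\dots,d .
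\]
Since $\sum_i\mu_i(I-e_ie_i^\top)=Q$, the triple $(\Lambda,I,0)$ is feasible. Lemma~\ref{lem:pack} concludes.

\emph{Case 2: $|s|^2>d-1$ and $|\det M|\le\det K$.} All $s_i$ are positive. Apply Lemma~\ref{lem:layers} with $\mu_0=|s|^2-(d-1)$, $G_0=\Lambda^{-1}$, $C_0=0$ and
\[
\mu_i=1-s_i^2,\qquad G_i=\Lambda^{-1}(I-e_ie_i^\top),\qquad i=1,\dots,d .
\]
The triple $(\Lambda,I,\det\Lambda)$ is feasible, through designs with straight $C$. By Lemma~\ref{lem:mirror}, so is $(R_1\Lambda,I,\det\Lambda)$. Moreover
\[
\det\Lambda=|\det M|/\sqrt{\det K}\le\sqrt{\det K}=|\det(BR)| .
\]
If $\det(BR)>0$, apply Lemma~\ref{lem:pack} to the first triple. Otherwise apply it to the second, with $BR_1$ in place of $B$.

Finally, if $\det K\ge1$ and $K\succeq MM^\top$, then $|\det M|\le\sqrt{\det K}\le\det K$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
\emph{Necessity.} Consider first the pair of a drift, and suppose $|s|>1$. Both $s_i$ are then positive, and by \eqref{eq:G} the matrix $G$ satisfies \eqref{eq:constraints}. By Lemma~\ref{lem:sign}, $\det G$ has everywhere the sign of $\det(BR)$, which is the sign of $\det\cM$. Lemma~\ref{lem:moment} and \eqref{eq:G} now give (b).

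If an attainable pair has $|s|>1$, so do the approximating pairs from some index on. By compactness, their parameters converge along a subsequence. In the limit $\det M\ge0$, and $\det M\ne0$ because both $s_i$ are positive. Hence (b) holds.

\emph{Sufficiency.} We show that $(M,K)\in\cG$. Under (a) this is Case 1 of the previous proof. Assume that (b) holds and (a) does not.

Any parameters satisfying \eqref{eq:param} have $x_1>0$. Indeed, $x_1=0$ gives $s_1^2\le\theta_1$, while $s_2^2\le\theta_0+\theta_2$ by the Cauchy--Schwarz inequality, and (a) would hold. Likewise $x_2>0$. Keeping the $\theta_j$ fixed, replace each $x_i$ by the smallest value for which \eqref{eq:param} holds. This value is positive, so \eqref{eq:param} becomes an equality, and $\theta_0^2x_1x_2\le\det K$ is preserved.

We claim that $(\Lambda,I,\theta_0\sqrt{x_1x_2})$ is feasible whenever $s$ is given by equality in \eqref{eq:param}. Feasibility is a closed condition, so we may assume that all five parameters lie in $(0,1)$. Let $\chi_i(z)$ be the indicator of $\{z_i\in[0,x_i]\}$. In Lemma~\ref{lem:layers} take $C_0=0$ and
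\begin{align*}
\mu_0&=\frac{\theta_0\,\chi_1\chi_2}{x_1x_2},&G_0&=\diag\Big(\sqrt{x_1/\theta_0},\ \sqrt{x_2/\theta_0}\Big),\\
\mu_1&=\frac{\theta_2\,\chi_1(1-\chi_2)}{x_1(1-x_2)},&G_1&=\diag\Big(0,\ \sqrt{(1-x_2)/\theta_2}\Big),\\
\mu_2&=\frac{\theta_1\,(1-\chi_1)\chi_2}{(1-x_1)x_2},&G_2&=\diag\Big(\sqrt{(1-x_1)/\theta_1},\ 0\Big).
\end{align*}
Then $\bar C=\diag(\chi_2/x_2,\chi_1/x_1)$ is straight and has mean $I$. Also $\sum_iG_i\int\mu_i=\Lambda$, and the volume is $x_1x_2/\det G_0=\theta_0\sqrt{x_1x_2}$. This proves the claim.

Since $\det M>0$, we have $\det(BR)=\sqrt{\det K}\ge\theta_0\sqrt{x_1x_2}$, and Lemma~\ref{lem:pack} concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
\emph{Step 1: limits of the estimators.} Let $b$ come from a physical medium, and assume that the eigenvalues of $A=\alpha\cM$ have positive real part. Then $X^0$ is an ergodic Ornstein--Uhlenbeck process, whose stationary covariance $P\succ0$ solves $AP+PA^\top=2\sigma\cK$.

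After an integration by parts, $\int_\delta^T\mathrm dX^\epl(Z^\epl)^\top$ is a continuous functional of the path. So are the two Lebesgue integrals in the estimators. Convergence in law of $X^\epl$, followed by the ergodic theorem and the law of large numbers for martingales, gives
\[
\frac1T\int_0^TX^\epl(X^\epl)^\top\dd t\rightsquigarrow P,\qquad\frac1T\int_\delta^TX^\epl(Z^\epl)^\top\dd t\rightsquigarrow P_\delta,\qquad\frac1T\int_\delta^T\mathrm dX^\epl(Z^\epl)^\top\rightsquigarrow-AP_\delta ,
\]
where $P_\delta=(\delta A)^{-1}(I-e^{-\delta A})P$ is invertible. Hence $\widehat A_{\mathrm{ma}}\rightsquigarrow A$. This also proves Remark~\ref{rem:repair}.

Let $Y^\epl=X^\epl/\epl$ and $U^\epl=X^\epl+\epl\Phi(Y^\epl)$. By It\^o's formula,
\[
\mathrm dU^\epl=-\alpha F(Y^\epl)X^\epl\dd t+\sqrt{2\sigma}F(Y^\epl)\dd W .
\]
Gronwall's lemma bounds the moments of $X^\epl$ on $[0,T]$ uniformly in $\epl\le1$. So the quadratic variation of $U^\epl$ and the total variation of its drift part have uniformly bounded means. By \cite[Theorem 2.2]{KP91}, $\int_0^T\mathrm dU^\epl(X^\epl)^\top$ converges in law to $\int_0^T\mathrm dX^0(X^0)^\top$. The product rule gives
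\[
\int_0^T\mathrm dX^\epl(X^\epl)^\top=\int_0^T\mathrm dU^\epl(X^\epl)^\top+\int_0^T\big(\Phi b^\top+2\sigma D\Phi\big)(Y^\epl)\dd t+O_{L^1}(\epl).
\]
For smooth periodic $f$, the integral $\int_0^Tf(Y^\epl)\dd t$ converges in probability to $T\int f\dd\nu$. This follows from It\^o's formula for $\epl^2g(Y^\epl)$, where $\mathcal L_0g=f-\int f\dd\nu$.

It remains to compute the mean of the integrand. The transpose of \eqref{eq:flux} gives $\int FS=\cM-\cK+\int FSF^\top$. By \eqref{eq:physical} and an integration by parts,
\[
\int\Phi b^\top\dd\nu=-\sigma\int(F-I)(\rho I+S)=-\sigma(2\cM-\cK-I-\Gamma).
\]
Therefore $\int(\Phi b^\top+2\sigma D\Phi)\dd\nu=\sigma(\cK-I+\Gamma)$, and
\begin{equation}\label{eq:MLE}
\widehat A_{\mathrm{MLE}}\rightsquigarrow A_*\defeq A-\sigma(\cK-I+\Gamma)P^{-1}.
\end{equation}
If $A_*$ is invertible, the least squares problem defining $\widetilde\Sigma$ is strictly convex near $(A_*,A)$, and its solution depends continuously on the two matrices. Thus $\widetilde\Sigma\rightsquigarrow\widetilde\Sigma_\infty=\sigma\argmin_{K}|KA_*-A|$. For a gradient drift we have $\cM=\cK$, $\Gamma=0$ and $P=(\sigma/\alpha)I$. Then $A_*=\alpha I$ and $\widetilde\Sigma_\infty=\Sigma$, as claimed in Remark~\ref{rem:order}.

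\emph{Step 2: choice of the drift.} Let $R_\perp$ be the rotation by $\pi/2$. Choose $\tau>0$ and then $m>0$ such that
\[
\widetilde k=\frac{k+k^2\tau^2}{1+k^2\tau^2},\qquad2m^2(1+\tau^2)\le k .
\]
The pair $M=m(I+\tau R_\perp)$, $K=kI$ satisfies condition (a) of Theorem~\ref{thm:plane}, so it belongs to $\cG$. At the triple $(M,K,0)$, the eigenvalues of $A$ have real part $\alpha m>0$, and
\[
P=\frac{\sigma k}{\alpha m}I,\qquad A_*=\alpha m\big(k^{-1}I+\tau R_\perp\big).
\]
As $A_*$ is a nonzero multiple of a rotation, $|K'A_*-A|$ is proportional to $|K'-AA_*^{-1}|$. The minimizing symmetric matrix $K'$ is the symmetric part of $AA_*^{-1}$, namely
\[
\operatorname{Re}\Big(\frac{1+\mathrm i\tau}{k^{-1}+\mathrm i\tau}\Big)I=\widetilde kI .
\]
The assumptions of Step 1 hold in a neighborhood of $(M,K,0)$, where $\Sigma$ and $\widetilde\Sigma_\infty$ are continuous functions of $(\cM,\cK,\Gamma)$. Any physical medium whose triple is close enough to $(M,K,0)$ gives the required drift.
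\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $d\ge2$ and without a gradient structure, the mobility bounds the effective diffusivity from below and does not bound it from above. In the plane we found the exact constraint, up to closure. It comes from three facts: Jensen's inequality, the orientation of the harmonic coordinates, and the finite volume of the periodic cell. The following questions remain open.
\begin{enumerate}
\item For $d\ge3$, which pairs with $\tr(M^\top K^{-1}M)>d-1$ and $\det K<|\det M|$ are attainable? Theorem~\ref{thm:bound} excludes some of them, but we do not claim that it is sharp there.
\item Our constructions use large and rapidly varying drifts. How does the attainable set shrink under a bound on $\|b\|_\infty/\sigma$?
\item Does Theorem~\ref{thm:est} hold when $T\to\infty$ is taken before $\epl\to0$?
\end{enumerate}

\end{document}
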